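# Robust Synergistic Hybrid Feedback with the Fewest Modes: The Fully Actuated Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust synergistic controller changes mode only when the change lowers the Lyapunov function of every plant in an uncertain family. We ask how many modes this unanimity costs when the mode is the only controller state. We consider fully actuated, possibly input-constrained, affine plants on a compact manifold of dimension $n\ge3$, with a constant unknown parameter in a compact convex set and a common local stabilizer. Suppose that the parameter enters through a matrix of rank at most $\ell<n$ and that each plant, on its own, can be steered into the trapping region of the local stabilizer. Then $\lfloor n/(n-\ell)\rfloor+1$ modes suffice, and for each $n$ and $\ell$ some family needs that many. In particular, two modes are guaranteed exactly when $\ell<n/2$. The upper bound follows from a necessary and sufficient condition, valid for any rank, for the local stabilizer to extend to a global controller with $N\ge3$ modes.

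## I. Introduction

### A. Background and Motivation

This paper concerns the global stabilization of plants
$$\dot x=F_\theta(x,u):=f(x)+H(x)u+W(x)\theta, \tag{1}$$
where $x$ lies in a compact $n$-dimensional manifold, the input $u$ may be constrained, and $\theta\in\Omega$ is constant and unknown. Casau, Sanfelice and Silvestre [1] introduced *robust synergistic hybrid feedback* for uncertain plants. Each value of $\theta$ has its own Lyapunov function, and the controller jumps when all these functions can be lowered at once. Their adaptive design keeps the modes of a nominal controller and adds an estimator whose output cancels $W(x)\theta$. Under input constraints, such cancellation may be impossible. We ask what logic alone can do: *how many modes does robustness cost?*

There are two apparent costs. First, a mode cannot flow at a state away from the target if that state is an equilibrium for even one $\theta$. When $\theta$ is known, a generic feedback has isolated equilibria, which a second feedback can avoid. When $W$ has rank $\ell$, the equilibria can sweep out an $\ell$-dimensional set, and $N$ such sets may be forced to intersect if $N(n-\ell)\le n$.

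Second, different parameters may require different routes to the target. The controller may have to try many routes and remember which ones failed. This suggests a number of modes that grows with the size of $\Omega$.

We show that, for fully actuated plants with $n\ge3$ and a common local stabilizer, the first cost determines the worst case. The required memory can be stored in the position of the plant.

### B. Literature Review

Synergistic Lyapunov functions for known plants are developed in [2]. The closest count of modes is due to Montgomery and Sanfelice [3], who stabilize a point of any compact connected manifold by switching between two freely chosen vector fields. Robust hybrid stabilizers exist for known asymptotically controllable plants [4], [5], but these constructions do not minimize the number of modes. Topological lower bounds on the complexity of stabilization are studied in [6]. Our condition (C2) is a bound on a relative Schwarz genus [7].

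Established approaches to uncertain plants add time dependence [8] or a dynamic search through candidate controllers [9], [10]. For discrete-time linear families, static feedback can be insufficient [11]. We know of no earlier sharp count of modes under parametric uncertainty.

We borrow the cyclic search from [9], [10], the extension of a given local controller from [12], and inward-pointing cones from patchy feedback [13]. Signalling through the plant state goes back to [14]. Lemma 7 is a version, for curves with marked directions, of the dense forests in [15], [16].

### C. Contributions

Under Assumption 1 below, the contributions are the following: 1) we characterize when a robust synergistic controller with $N$ modes exists, for $N\ge3$ and, under a connectedness hypothesis, for $N=2$; 2) we prove that $\lfloor n/(n-\ell)\rfloor+1$ modes suffice for individually steerable plants with $\operatorname{rank}W\le\ell<n$, which extends the two-mode count of [3] to drift, input constraints and uncertainty of rank below $n/2$; 3) we prove that this number is sharp, and exhibit an attitude problem that needs two modes when $\theta$ is known and four when it is not.

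Sections II and III set up the problem. Section IV proves the characterization, Section V derives the bounds, and Section VI proves sharpness.

## II. Notation & Preliminaries

Distances in a submanifold $M$ of a Euclidean space are Euclidean, and interiors are relative to $M$. A *trajectory of* a feedback $s$ is a solution of $\dot x=F_\theta(x,s(x))$ for some fixed $\theta\in\Omega$. Hybrid systems, their solutions and the hybrid basic conditions are as in [17]. We use the following results.

- **Converse Lyapunov theorem** [17, Ch. 7]. If a compact set is globally asymptotically stable for a system satisfying the hybrid basic conditions, there is a smooth $V\ge0$, vanishing exactly on that set, with $\dot V\le-V$ on the flow set and $V^+\le e^{-1}V$ on the jump set.
- **Ostrand's theorem** [18]. Every open cover of a compact $n$-manifold is refined by a finite closed cover consisting of $n+1$ families, each made of pairwise disjoint sets.
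- **Borsuk–Ulam theorem.** An odd continuous map $S^n\to\mathbb R^k$ has a zero if $k\le n$.

By Tietze's theorem and nearest-point projection, a continuous map from a compact subset of $M$ into a convex set $U\subset\mathbb R^m$ extends to a continuous map $M\to U$.

## III. Problem Setup

**Assumption 1.** The following hold throughout.

- **(S1)** $M$ is a compact connected smooth submanifold, without boundary, of dimension $n\ge3$. The input set $U\subset\mathbb R^m$ is open and convex, and $\Omega\subset\mathbb R^p$ is nonempty, compact and convex. The map $f$ and the columns of $H$ and $W$ are smooth vector fields on $M$, and $H(x)$ maps onto $T_xM$ for each $x$.
- **(S2)** We are given a nonempty compact domain $B\subsetneq M$ with smooth boundary and a smooth $\kappa_B:M\to U$ such that $F_\theta(x,\kappa_B(x))$ points strictly into $B$ for all $x\in\partial B$ and $\theta\in\Omega$.

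The target $\mathcal A_\theta\subset\operatorname{int}B$ is the largest subset of $B$ invariant under $\kappa_B$. Since $B\times\Omega$ is a trapping region, the set $\{(x,\theta):x\in\mathcal A_\theta\}$ is compact and stable for the system augmented by $\dot\theta=0$, and it attracts $B\times\Omega$. We write $X:=M\setminus\operatorname{int}B$.

An *$N$-mode controller* has a set $Q$ of $N$ modes, one of them named $1$, and yields the closed loop
$$\begin{aligned}\dot x&=F_\theta(x,\kappa(x,q)),&\dot q&=0,&&(x,q)\in C,\\ x^+&=x,& q^+&\in G(x,q),&&(x,q)\in D.\end{aligned}\tag{2}$$
Here $\kappa:M\times Q\to U$ is continuous, $C$ and $D$ are closed and cover $M\times Q$, and $G:D\rightrightarrows Q$ has nonempty values and closed graph. None of these data depends on $\theta$. The hybrid basic conditions hold, and maximal solutions are complete.

**Definition 1.** The controller is *stabilizing* if $\kappa(\cdot,1)=\kappa_B$ on $B$, the set $B\times\{1\}$ misses $D$, and every maximal solution reaches $B\times\{1\}$ for every $\theta\in\Omega$.

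A stabilizing controller renders $\mathcal A_\theta\times\{1\}$ globally asymptotically stable for each $\theta$.

**Definition 2.** A stabilizing controller is *robustly synergistic* if there are a continuous $\delta>0$ and functions $V_\theta(x,q)\ge0$, smooth in $(x,\theta)$ and vanishing exactly on $\mathcal A_\theta\times\{1\}$, with the following property. For
$$\mu(x,q):=\max_{g\in Q}\min_{\theta\in\Omega}\big(V_\theta(x,q)-V_\theta(x,g)\big),\tag{3}$$
we have $C=\{\mu\le\delta\}$ and $D=\{\mu\ge\delta\}$, the map $G$ gives the maximizers in (3), and $\dot V_\theta\le-V_\theta$ on $C$.

**Remark 1.** In [1], the gap has the minimum and maximum in the opposite order, and jumps are assumed to achieve that decrease for every $\theta$. When all modes are compared, this assumption makes the two gaps equal on the jump set. We use (3) directly. For $N=2$ the two gaps coincide.

**Lemma 1.** *If a stabilizing $N$-mode controller exists, then so does a robustly synergistic one.*

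*Proof.* Apply the converse theorem to (2) augmented by $\dot\theta=0$ and $\theta^+=\theta$. The resulting $V_\theta$ is positive on the compact set $D\times\Omega$, so $\mu>0$ on $D$. Choose a continuous $\delta>0$ with $\delta<\mu$ on $D$ and $\delta>\mu$ on $B\times\{1\}$. Then $\{\mu\le\delta\}\subset C$. Keep $\kappa$ and adopt the logic of Definition 2. Now $V_\theta$ decays exponentially during flows and drops by at least $\min\delta$ at jumps, so every maximal solution reaches $B\times\{1\}$. ∎

Define the *margin* $\sigma(x,u):=\min_{\theta\in\Omega}|F_\theta(x,u)|$. We say that $u$ *stalls* at $x$ if $\sigma(x,u)=0$. Otherwise we put $E_\theta(x,u):=F_\theta(x,u)/|F_\theta(x,u)|$. Consider two conditions.

- **(C1)** For each $\theta\in\Omega$ and each initial state outside $B$, a piecewise continuous input steers (1) to $B$ in finite time, with $(x,u)$ staying in a compact subset of $\{\sigma>0\}\subset M\times U$.
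- **(C2)** There are $N$ continuous feedbacks $s_q:M\to U$, with $s_1=\kappa_B$ on $B$, such that at each point of $X$ at least one of them does not stall.

The input in (C1) may depend on $\theta$. The feedbacks in (C2) need not move the state toward $B$.

**Lemma 2.** *If every maximal solution of (2) reaches $B\times Q$ for every $\theta$, then the feedbacks $\kappa(\cdot,q)$ have no common stall point outside $B$. If the controller is stabilizing, then (C1) and (C2) hold.*

*Proof.* Let $x\notin B$. Some $(x,q)$ lies in $C$, since otherwise a solution jumps forever at $x$. If $(x,q)\in C$, then $\kappa(x,q)$ does not stall, since otherwise there is a constant solution for some $\theta$. For a stabilizing controller, the latter statement also holds on $\partial B$, by the same argument for $q\ne1$ and by (S2) for $q=1$. This gives (C2). Closed-loop solutions stopped on reaching $B$ give (C1). ∎

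## IV. Robust Synergistic Feedback with a Prescribed Number of Modes

In Subsections A–C and in Proposition 1, we assume (C1), (C2) and the following.

- **(C3)** Either $N\ge3$, or $N=2$ and $\{u\in U:\sigma(x,u)>0\}$ is connected for each $x\in X$.

We take $Q=\{0,\dots,N-1\}$. The design first divides $M$ by a hypersurface, leaving mode $0$ unused on one side and mode $1$ unused on the other. The unused modes then carry a network of thin disjoint tubes. The position of the state in this network records which candidate input is being tried and for how long. Finally, we show that no solution can avoid both the network and $B$.

### A. Auxiliary Constructions

The margin of a tuple of inputs is the largest margin of its entries. Let $\mathcal G\subset M\times U^{N-1}$ be the open set of pairs with positive margin.

**Lemma 3.** *For each compact $K\subset\mathcal G$ lying over $X$, there are $d>0$ and a compact $K'\subset\mathcal G$ with the following property. Let $O\subset M$ be open with diameter less than $d$. Let $\mathbf s,\mathbf s':O\to U^{N-1}$ be smooth with oscillation less than $d$, and suppose that $(v,\mathbf s(v)),(v,\mathbf s'(v))\in K$ for some $v\in O$. Then, for each compact $Y\subset O$, some smooth map on $O$ with graph in $K'$ equals $\mathbf s'$ near $Y$ and equals $\mathbf s$ outside a compact subset of $O$.*

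*Proof.* The fibers of $\mathcal G$ over $X$ are connected. For $N=2$ this is (C3). For $N\ge3$, fix a nonstalling input $u$. A tuple in the fiber can be joined to $(u,\dots,u)$ by holding one nonstalling entry fixed, moving the others to $u$, and then moving that entry.

Given $(x,\mathbf u),(x,\mathbf u')\in K$, choose a smooth path $\pi$ from $\mathbf u$ to $\mathbf u'$ in the fiber, and a compact neighborhood of $\{x\}\times\pi([0,1])$ in $\mathcal G$. Let $\chi:O\to[0,1]$ be smooth, compactly supported and equal to $1$ near $Y$. If $O,\mathbf s,\mathbf s'$ are uniformly close to $x,\mathbf u,\mathbf u'$, the map
$$\pi(\chi)+(1-\chi)(\mathbf s-\mathbf u)+\chi(\mathbf s'-\mathbf u')$$
has its graph in that neighborhood. Compactness of the set of triples $(x,\mathbf u,\mathbf u')$ gives $d$ and $K'$. ∎

**Definition 3.** A *background* consists of smooth feedbacks $s_q:M\to U$, $q\in Q$, with $s_1=\kappa_B$ on $B$, and a smooth $h:M\to\mathbb R$, positive on $B$ and having $0$ as a regular value, such that:

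- **(B1)** $\mathbf s^+:=(s_1,s_2,\dots,s_{N-1})$ has positive margin on $X\cap\{h\ge0\}$, and $\mathbf s^-:=(s_0,s_2,\dots,s_{N-1})$ has positive margin on $\{h\le0\}$;
- **(B2)** each point of the *wall* $\Sigma:=h^{-1}(0)$ has a neighborhood on which either $dh(x)F_\theta(x,s_0(x))<0$ for all $\theta$, or $s_0=s_1$.

Condition (B2) will prevent solutions from being trapped by switching across the wall.

**Lemma 4.** *There is a background in which $s_0$ does not stall on $\Sigma$.*

*Proof.* By approximation, take the feedbacks in (C2) to be smooth. Let $Z_0\subset X$ be the compact set where $\mathbf s^+$ has zero margin. It misses $B$ by (S2). If it is empty, take $h=1$. Otherwise choose compact sets with $Z_0\subset\operatorname{int}Z$ and $Z\subset\operatorname{int}Z'$, such that $Z'$ misses $B$ and $s_0$ does not stall on $Z'$. Dots below denote derivatives along trajectories of $s_0$.

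For $x\in Z$, the velocities $F_\theta(x,s_0(x))$ form a compact convex set missing $0$. By separation and rescaling, $x$ has a chart $(y,z)\in\mathbb R\times\mathbb R^{n-1}$ inside $Z'$ in which $\dot y>0$ and $|\dot z|\le\dot y$ for all $\theta$. Write $Z=Z_1\cup\dots\cup Z_k$, with each $Z_i$ compact and contained in such a chart.

Let $\psi$ be smooth, zero on $(-\infty,0]$, with $\psi'>0$ elsewhere. For $(y_0,z_0)\in Z_i$ and small $b>0$, the function
$$\phi=\psi\Big(2(y-y_0+b)-\sqrt{|z-z_0|^2+b^2}\Big)$$
is positive at $(y_0,z_0)$, and $\dot\phi>0$ wherever $\phi>0$. Finitely many sets $\{\phi>0,\ y<y_0+b\}$ cover $Z_i$. Multiply each corresponding $\phi$ by a cutoff in $y$ that falls from $1$ to $0$ on a closed interval $I\subset(y_0+b,y_0+2b)$, choosing these intervals pairwise disjoint.

Call the part of the resulting support with $y\in I$ a *lid of generation $i$*. The supports have diameter below any prescribed $d_i$ if $b$ is small. Distinct lids of generation $i$ are at distance at least some $\gamma_i>0$.

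Carry this out successively, with $3d_{i+1}<\min\{d_i,\gamma_i\}$. A *cluster* is a maximal union of lids linked by intersections. Clusters formed from generations $\ge i$ have diameter at most $3d_i$. Indeed, by downward induction, each cluster of later generations meets at most one lid of generation $i$. A new cluster therefore has diameter at most $d_i+6d_{i+1}\le3d_i$.

Let $\Phi$ be the sum of all the truncated functions. Choose a regular value $\varepsilon\in(0,\min_Z\Phi)$ and put $h=\varepsilon-\Phi$. Then $Z\subset\{h<0\}$ and $\{h\le0\}\subset Z'$, which gives (B1). Moreover, $\dot h<0$ at points of $\Sigma$ outside the lids.

Finally, apply Lemma 3 with $K$ the union of the graphs of $\mathbf s^+$ and $(s_0,\dots,s_0)$ over $Z'\setminus\operatorname{int}Z$. This $K$ does not depend on the lids. If $d_1$ is small, we can therefore change $\mathbf s^+$ to $(s_0,\dots,s_0)$ near each cluster meeting $\Sigma$, working in disjoint neighborhoods outside $B$. This preserves (B1) and gives (B2). ∎

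A *program* is a right-continuous step function $w:[0,T_w)\to U$ with finitely many steps. Its argument represents arc length.

**Lemma 5.** *There are $c_0,\epsilon>0$, a finite cover $\{\Omega_j\}_{j\in\mathbb Z/J}$ of $\Omega$, and programs $w_{x,j}$, $x\in X$, drawn from a finite set, with the following property. Let $\theta\in\Omega_j$, $v_0\in X$, $w=w_{v_0,j}$ and $0=t_0<\dots<t_k$, with $k\ge0$. Suppose that, for $i<k$, we have $t_i<T_w$, $l_i:=t_{i+1}-t_i\le\epsilon$, $v_{i+1}\in M$ and*
$$|v_{i+1}-v_i-l_iE_\theta(v_i,w(t_i))|\le\epsilon l_i.\tag{4}$$
*Then $\sigma(v_k,w(t_k))>c_0$ if $t_k<T_w$, and $v_k\in\operatorname{int}B$ otherwise.*

*Proof.* Fix $(\bar x,\bar\theta)\in X\times\Omega$. Follow the input from (C1) until $B$ is reached, and then apply $\kappa_B$ briefly. Approximate this input by a step function and pass to arc length. We obtain a program $w$ and a solution of $x'=E_{\bar\theta}(x,w(t))$ from $\bar x$ to $\operatorname{int}B$, with margin bounded away from zero.

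Relation (4) is a perturbed Euler scheme for this equation. By the discrete Gronwall inequality, its error is at most a constant times $|v_0-\bar x|+|\theta-\bar\theta|+\epsilon$. Each of the finitely many discontinuities of $w$, and the final overshoot, contributes $O(\epsilon)$.

Thus $w$ has the stated property on a neighborhood of $(\bar x,\bar\theta)$ for small $c_0,\epsilon$. Take a finite subcover of $X\times\Omega$, and choose the $\Omega_j$ with diameter below its Lebesgue number. ∎

**Lemma 6.** *In any background, an arbitrarily $C^2$-small change of $h$ ensures that no nonconstant arc of a trajectory of any $s_q$ lies in $\Sigma$.*

*Proof.* Add to $h$ a polynomial $\pi$ of degree at most $k=n+p$ in the ambient coordinates. Consider $(x,\theta)\in M\times\mathbb R^p$ with $F_\theta(x,s_q(x))\ne0$. The Lie derivatives of $h+\pi$ at $x$ of orders $0,\dots,k$ form a surjective affine function of $\pi$. To see this, use powers of an affine function that vanishes at $x$ and has nonzero first Lie derivative there.

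The triples $(x,\theta,\pi)$ at which all these derivatives vanish therefore form a submanifold of codimension $k+1>n+p$. Its projection to the space of polynomials has measure zero. Choose a small $\pi$ outside these finitely many null sets. Conditions (B1) and (B2) persist by compactness. ∎

A *site* is a triple $(a,e,q)$ consisting of a center $a\in M$, a unit vector $e\in T_aM$ and a *type* $q\in Q$.

**Lemma 7.** *Let $\alpha,T_0>0$, and let each smooth $s_q$ be nonstalling on a compact set $X_q$. For all small $r>0$, there is a finite set of sites, with centers at least $\alpha^{-4}r$ apart, such that every trajectory of $s_q$ from $X_q$ satisfies*
$$|x(t)-a|<r,\qquad |E_\theta(x(t),s_q(x(t)))-e|<\alpha/4$$
*for some $t\in(0,T_0)$ and some site $(a,e,q)$ of type $q$.*

*Proof.* Put $\Lambda=\alpha^{-4}$. Take a Poisson process of sites whose intensity is $r^{-n}$ times the product of the volume on the unit tangent bundle and counting measure on $Q$. Delete every site whose center is within $\Lambda r$ of another center.

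Fix a point $x$, a unit tangent vector there, and $q$. Consider the event that the ball of radius $(\Lambda+1)r$ about $x$ contains exactly one original center, and that its site has type $q$, center within $r/2$ of $x$, and direction within $\alpha/8$ of the given vector. This event has probability at least some $p_0>0$ independent of small $r$, and the site then survives deletion.

By compactness, all the trajectories in question reach a fixed positive distance from their starting points before time $T_0$. Each therefore passes through the centers of at least $b/r$ disjoint such balls, with $b>0$ fixed. The probability that all the corresponding events fail is at most $(1-p_0)^{b/r}$.

Positions and unit velocities are Lipschitz in the initial state and $\theta$. It thus suffices to treat a net of trajectories whose cardinality is at most a constant times $r^{-n-p}$. The total probability of failure tends to zero with $r$. ∎

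### B. Controller Design

**Step 1: Uniform constants.** Take the background of Lemma 4 and the programs of Lemma 5. Without changing the sign of $h$, arrange that $|\nabla h|\le1$, with equality near $\Sigma$.

Let $v\notin B$, and let $u$ be a program value with $\sigma(v,u)\ge c_0$. We can *insert $u$ at $v$* by applying Lemma 3 in an arbitrarily small ball, as follows.

- If $v\notin\Sigma$, change the tuple $\mathbf s^\pm$ belonging to its side to $(u,\dots,u)$ near $v$.
- If $v\in\Sigma$ and $s_0=s_1$ near $v$, do the same to $\mathbf s^+$, keeping $s_0$ equal to $s_1$ in the ball.
- Otherwise, the first alternative in (B2) holds at $v$. First change $\mathbf s^+$ to $(s_0,\dots,s_0)$ near $v$, leaving $s_0$ fixed. Then proceed as in the preceding case in a smaller ball.

These operations preserve (B1) and (B2), and one compact set $K$ in Lemma 3 serves for all of them. Hence there are $c>0$ and a compact convex $U'\subset U$ such that, after any finite number of insertions in sufficiently small disjoint balls, the margins in (B1) are at least $2c$ and all feedback values lie in $U'$. We also take $c$ below the margin of $\kappa_B$ on $\partial B$.

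Fix a compact convex neighborhood $U''\subset U$ of $U'$ and a bound $\bar c$ on the speeds produced by inputs in $U''$. From now on, constants in $O(\cdot)$ depend only on the data fixed so far. We will choose
$$\alpha,\quad\tau,\quad T,\quad\eta,\quad T_0,\quad r,\quad\rho_0$$
in this order, each sufficiently small relative to everything chosen before it, with $1/\alpha\in\mathbb N$.

**Step 2: Stations.** A *label* is a triple $(j,w,t)$, where $j\in\mathbb Z/J$, $w$ is one of the programs, and $t\in[0,T_w+\tau]$ is a multiple of $\alpha^2\tau$. For each label, choose finite $\alpha^2\tau$-dense subsets of $\Sigma$ and of $\{|h|\ge\alpha\tau\}$. Their points are the *vertices* with that label. Take all vertices distinct and off $\partial B$.

A vertex $v\notin B$ with label $(j,w,t)$ receives an *instruction*. If $t<T_w$ and $\sigma(v,w(t))>c_0$, the instruction is its label. Otherwise it is $(j+1,w_{v,j+1},0)$, and we call $v$ a *restart*. Let $u_v$ be the program value specified by the instruction, and insert $u_v$ at $v$.

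Choose pairwise disjoint closed balls about the vertices, of radius at most $\alpha^2\tau$ and missing $\partial B$. These are the *stations*. For $v\notin B$, take the station so small that the tuple belonging to its side equals $(u_v,\dots,u_v)$ on it. If $v\in\Sigma$, require this of both tuples.

Now apply Lemma 6 with a very small perturbation. We retain $|\nabla h|\le2$ everywhere, $|\nabla h|\ge1/2$ on $\{|h|\le20\tau\}$, and margins greater than $c$ in (B1). The interior of each wall station still meets $\Sigma$; choose a point of this intersection as its *anchor*. Every other station lies in $\{|h|\ge3\alpha\tau/4\}$, and its anchor is its center.

**Step 3: Background flow regions.** By (B1), there are compact sets $P_q'\subset\operatorname{int}P_q$ such that:

- $\sigma(x,s_q(x))>c$ on $P_q\cap X$;
- $B\subset\operatorname{int}P_1'$, and $P_q\cap B=\emptyset$ for $q\ne1$;
- the $P'_q$ with $q\ne0$ cover $\{h\ge0\}$, and those with $q\ne1$ cover $\{h\le0\}$.

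Put $X_q=\{x\in X:\sigma(x,s_q(x))\ge c\}$. Choose $T$ so that, with $L=\bar cT$:

- **(P1)** the closed $L$-neighborhood of $P_q'$ lies in $\operatorname{int}P_q$;
- **(P2)** the $4L$-ball about each anchor lies in its station;
- **(P3)** one alternative of (B2) holds throughout the closed $2L$-ball about each point of $\Sigma$.

Then choose $\eta<L/10$ so that:

- **(P4)** every trajectory of $s_q$ from $X_q$ attains $|h|>2\eta$ within time $T$;
- **(P5)** points of $X$ within $\eta$ of $P_q$ lie in $X_q$;
- **(P6)** the $3\eta$-neighborhood of $B$ lies in $P_1'\cap\{h>0\}$ and misses the other $P_q$ and all stations outside $B$. In it, trajectories of $s_1$ approach $B$ at a rate bounded away from zero until they enter $B$.

Property (P4) follows from Lemma 6 and compactness. Set
$$S_0=P_0\cap\{h\le\eta/4\},\qquad S_1=P_1\cap\{h\ge-\eta/4\},\qquad S_q=P_q\quad(q\ge2).$$
Define $S_q'$ in the same way from $P_q'$, with $0$ in place of $\eta/4$. The compact sets $S_q'\subset\operatorname{int}S_q$ cover $M$.

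**Step 4: Sites and destinations.** Take the sites of Lemma 7. The *color* of a site $(a,e,q)$ is $0$ if $h(a)>0$ and $1$ otherwise. It is the mode left unused on that side. Put $\lambda=\operatorname{sgn}(h(a))\,dh(a)e$. Keep only those sites whose type differs from their color and which satisfy
$$a\in X_q,\quad \operatorname{dist}(a,B)\ge\eta,\quad |h(a)|\ge\eta,\quad\text{and}\quad\big(|h(a)|\ge\alpha\tau/2\ \text{ or }\ \lambda\ge-\alpha\big).\tag{5}$$
The *core* and the *head* of a site are the closed balls about $a$ of radii $r$ and $R:=8r/\alpha$, respectively.

On the $3\tau$-ball about $a$, use coordinates $(y,z)\in\mathbb R e\oplus e^\perp$ given by orthogonal projection of $x-a$ onto $T_aM$. If $|h(a)|\le10\tau$, add a second-order correction along $\nabla h(a)$ that makes $h$ affine. The differential of the chart is within $O(\tau)$ of the projection.

Assign a length $l$ to the site as follows.

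1. If $|h(a)|+\lambda\tau\ge-\alpha\tau$, put $l=\tau$.
2. Otherwise $\lambda<-\alpha$, so $|h(a)|\ge\alpha\tau/2$ by (5). Let $l$ be $|h(a)/\lambda|$ rounded up to a multiple of $\alpha^2\tau$.

In both cases $\alpha\tau/4\le l\le\tau$. In case 1, the point with coordinates $(l,0)$ is within $O(\alpha\tau)$ of the part of $\{|h|\ge2\alpha\tau\}$ on the side of $a$. In case 2, it is within $O(\alpha^2\tau)$ of $\Sigma$. Thus every label has a vertex $v'$ with
$$|v'-a-le|=O(\alpha)\,l,\tag{6}$$
which is off the wall and on the side of $a$ in case 1, and is a wall vertex in case 2.

Choose such a $v'$ as the *destination* of the site. If $a$ lies in a station with instruction $(j,w,t)$, use the label $(j,w,t+l)$. Otherwise use any label.

Choose also an endpoint on the side of $a$, within $4\eta$ of the anchor of $v'$. Require $|h|\ge\eta/2$ there, and also $|h|\le3\eta/2$ in case 2. Since the centers are separated, we can take this point at distance at least $\alpha^{-4}r/3$ from all of them.

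**Step 5: Tubes.** Start with the graph $z=\gamma(y)$ that is zero for $-3r\le y\le6r/\alpha$ and then runs straight to the endpoint. Its slope is $O(\alpha)$ by (6). It stays on one side of the wall with $|h|\ge\eta/2$, because $h$ is either affine or at least $4\tau$ in absolute value on the chart.

We next make the graph avoid the other heads. In coordinates, these lie in balls of radius $2R$ whose centers are at least $\alpha^{-4}r/2$ apart. Whenever the graph comes within $3R$ of such a center $(y_i,z_i)$, add a trapezoidal bump of height $8R$ on $|y-y_i|\le3R$, with sides of slope $\alpha$. The altered part clears that head and lies within $O(r/\alpha^2)$ of its center. For small $\alpha$, it meets no other head, alters no other bump, and leaves the endpoint fixed.

To make the graphs pairwise disjoint, successively add $\max\{0,y-6r/\alpha\}\zeta$ to them, with $\zeta\in\mathbb R^{n-1}$ very small. The values of $\zeta$ producing an intersection with another graph form a locally Lipschitz image of a subset of a line. They have measure zero because $n\ge3$.

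The *tube* of the site is $\{|z-\gamma(y)|\le\rho(y)\}$, with $y$ ranging over the domain of $\gamma$. The radius is $\rho=3r$ on the *test section* $y\le r/\alpha$. It then rises with slope $1$ to $4r$, falls with slope $-\alpha$ to $\rho_0$, and stays there. The part with $\rho>\rho_0$ lies in the interior of the head. For small $\rho_0$, the tubes are pairwise disjoint, miss all other heads, and lie in $\{|h|>\eta/3\}$.

Let $\chi(y)$ rise linearly from $0$ to $1$ on $[r/\alpha,r/\alpha+r]$ and be constant on either side. On the tube, use the input
$$(1-\chi)s_q(x)+\chi\big(s_q(a)+\Delta(x)\big),$$
where $\Delta(x)$ is the least-norm vector for which $H(x)\Delta(x)$ has coordinates $\big(0,-\sqrt\alpha\,(z-\gamma(y))/\rho(y)\big)$. This input is continuous, and it lies in $U''$ because $\Delta=O(\sqrt\alpha)$. It gives
$$(\dot y,\dot z)=F_\theta(a,s_q(a))-\chi\sqrt\alpha\,\Big(0,\frac{z-\gamma}{\rho}\Big)+O(\alpha).\tag{7}$$
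On the test section, the input is exactly $s_q(x)$.

**Step 6: Logic.** Mode $q$ flows with input $s_q$ on $S_q$ minus the open cores of type $q$. It also flows, with the tube input, on the tubes of color $q$. These compact sets are disjoint, so the input extends to a continuous $\kappa$. The jumps from $(x,q)$ are:

- **(J1)** if $x\in S_q$ lies in a core of type $q$, jump to the color of that site;
- **(J2)** if $x$ lies in a head of color $q$ but not in the interior of its tube, jump to the type of that site;
- **(J3)** if $x$ is interior neither to $S_q$ nor to any tube or head of color $q$, jump to any $g$ with $x\in S_g'$.

Each rule has closed graph, and $C\cup D=M\times Q$. On $B\times\{1\}$ there are no jumps and the input is $\kappa_B$.

### C. Basic Properties of the Closed Loop

Fix $\theta\in\Omega$. A solution is *captured* by a site when, having entered its tube by (J1), it flows past $y=r/\alpha$.

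**Lemma 8.** *For each site $(a,e,q)$:*

1. *no solution flows in its tube forever;*
2. *if $|E_\theta(a,s_q(a))-e|\le\alpha/3$, a solution flowing in the tube from the core remains in its interior until it has passed $y=r/\alpha$;*
3. *a captured solution satisfies $|E_\theta(a,s_q(a))-e|=O(\alpha)$, flows to the far end of the tube, and jumps there by (J3).*

*Proof.* Since $|F_\theta(a,s_q(a))|\ge c$, the component of (7) along this vector is at least $c/2$. This proves 1).

On the test section, the velocity tends uniformly to $F_\theta(a,s_q(a))$ as $r\to0$. Under the hypothesis of 2), we therefore have $\dot y>0$ and $|\dot z|\le\alpha\dot y/2$. Hence $|z|\le2r+\frac\alpha2(r/\alpha+2r)<3r$, which proves 2).

For 3), the solution has advanced at least $r/\alpha-2r$ in $y$ and moved at most $5r$ in $z$. This gives the estimate on the direction. By (7), $\dot y\ge c/2$ from then on. Wherever $|z-\gamma|\ge\rho/2$, the derivative of $|z-\gamma|-\rho$ is almost everywhere at most $O(\alpha)-c/2$ on the widening part, and at most $O(\alpha)-\sqrt\alpha/2$ afterwards. Both bounds are negative. The solution thus stays in the interior, where no jump is allowed, until the far end. There (J3) is forced. ∎

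A solution *follows $q$* while it is in $S_q\times\{q\}$, or in a test section of type $q$ entered by (J1). It is then a trajectory of $s_q$ within $2R$ of $S_q$. A period of following ends only by capture or by (J3). Indeed, (J2) returns the mode to $q$, and (J3) is forced at once if $x\notin S_q$. By Lemma 8, every maximal solution follows some $q$ at some time.

Ordinary time is unbounded along maximal solutions. Successive (J1) jumps are separated by a uniformly positive path length, as are successive (J3) jumps with no (J1) between them. Any two (J2) jumps have a (J1) between them.

A solution following $q$ is *exposed* if $|h(x)|\ge2\eta$, $\operatorname{dist}(x,B)\ge2\eta$, and
$$|h(x)|\ge\tfrac34\alpha\tau\qquad\text{or}\qquad d|h|(x)\,E_\theta(x,s_q(x))\ge-\alpha/4.$$

**Lemma 9.** *Suppose that a solution is exposed at time $t$, in a period of following that began with (J3) or does not end by (J3). Then it is captured by time $t+2T_0$.*

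*Proof.* If the period begins and ends with (J3), it either runs from $P_q'$ to the complement of $\operatorname{int}P_q$, or contains a passage from $|h|\ge2\eta$ to $|h|\le\eta/2$. In both cases it lasts longer than $T_0$. So, unless capture occurs sooner, the solution follows $q$ on an interval of length $T_0$ containing $t$.

By (P5) and Lemma 7, during this interval it passes through the open core of a site of type $q$, with direction within $\alpha/4$ of $e$. For small $T_0$ and $r$, exposure implies that this site was kept in Step 4. In particular, the second exposure alternative and $|\nabla h|\le2$ give $\lambda\ge-3\alpha/4-o(1)\ge-\alpha$.

Mode $q$ cannot flow in that open core, so the solution is in the test section of this site. By Lemma 8, it is captured within a further time $O(r/\alpha)<T_0$. ∎

### D. Global Asymptotic Stability

**Proposition 1.** *The controller of Subsection B is stabilizing.*

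*Proof.* We first show that every maximal solution reaches $B\times\{1\}$ or is captured. Suppose that neither happens. From some time on, the solution is always following some mode. By (P6), it then stays at least $2\eta$ from $B$. By Lemma 9, it is eventually never exposed. Thus $\frac d{dt}|h|\le-\alpha c/4$ whenever $|h|\ge2\eta$, and eventually $|h|\le2\eta$ forever.

By (P4), the solution can then never be a trajectory of one $s_q$ from $X_q$ for time $T$. It must therefore keep making (J3) jumps. By (P1), none of these leads to a mode $q\ge2$. Each changes the mode, so one leads to mode $0$, at a point of $P_0'$ with $h\le0$ and within $4\eta$ of $\Sigma$.

For the next $T$ units of time, (P3) applies. Under its first alternative, $h$ decreases and the solution follows $0$ throughout. Under its second, the solution follows only $0$ and $1$, whose inputs agree. Either way it is a trajectory of $s_0$ from $X_0$ for time $T$, a contradiction.

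Now consider a captured solution. By Lemma 8, it makes a (J3) jump within $5\eta$ of the anchor of its destination $v$. If $v\in B$, the new mode is $1$ and we are done.

If $v\notin B$, the solution is next captured by a site centered in the station of $v$. Off the wall, it is exposed immediately. At a wall station, it starts with $|h|<2\eta$ and has input $u_v$ whichever mode it follows. Unless captured earlier, by (P4) it has $|h|>2\eta$ with $|h|$ increasing at some moment within time $T$, and it is exposed at that moment. In both cases, Lemma 9 gives capture within time $2T$, and (P2) places the center of the capturing site in the station.

Suppose that the successive destinations $v_0,v_1,\dots$ all lie outside $B$. If $v_i$ has instruction $(j,w,t)$, then $v_{i+1}$ has label $(j,w,t+l)$. By (6), Lemma 8 and the bound on the station radii,
$$|v_{i+1}-v_i-lE_\theta(v_i,w(t))|=O(\alpha)\,l.$$
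For small $\alpha$ and $\tau$, this is (4). Since $l\ge\alpha\tau/4$, there are infinitely many restarts, and each increases $j$ by one modulo $J$. Some restart therefore selects $j$ with $\theta\in\Omega_j$. By Lemma 5, the sequence then reaches $B$ without another restart, a contradiction. ∎

Lemmas 1 and 2 and Proposition 1 give the characterization.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $N\ge3$, or let $N=2$ and suppose that the nonstalling inputs at each point of $X$ form a connected set. The following are equivalent:*

1. *there is a robustly synergistic $N$-mode controller;*
2. *there is a stabilizing $N$-mode controller;*
3. *conditions (C1) and (C2) hold.*

## V. Bounds in Terms of Dimension and Rank

The first consequence needs no assumption on the rank of $W$.

**Corollary 1.** *Under Assumption 1, if a stabilizing controller with finitely many modes exists, then a robustly synergistic controller with $n+1$ modes exists.*

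*Proof.* By Lemma 2, (C1) holds and there is a nonstalling input at every point of $X$. Cover $M$ by a neighborhood of $B$ on which $\kappa_B$ stalls only inside $\operatorname{int}B$, and by open subsets of $M\setminus B$ carrying constant nonstalling inputs. Ostrand's theorem gives $n+1$ families of disjoint closed sets, and hence $n+1$ partially defined continuous feedbacks. Sets meeting $B$ carry $\kappa_B$, so the first feedback can also be set equal to $\kappa_B$ on $B$. Extending the feedbacks to $M$ gives (C2), and Theorem 1 applies. ∎

When the rank is less than $n$, it is enough that each plant can be steered separately.

**Theorem 2.** *Suppose that Assumption 1 holds and that $\operatorname{rank}W(x)\le\ell<n$ for all $x$. Suppose that, for each $\theta\in\Omega$, each state can be steered to $B$ by a piecewise continuous input in $U$, which may depend on $\theta$. Then there is a robustly synergistic controller with*
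$$N=\Big\lfloor\frac n{n-\ell}\Big\rfloor+1$$
*modes.*

*Proof.* The stalling inputs at $x$ form a closed subset of the affine space $\{u:f(x)+H(x)u\in\operatorname{im}W(x)\}$, which has codimension at least $n-\ell$. If $N=2$, then $\ell<n/2$, so this codimension is at least two. This proves (C3).

For (C1), fix $\theta$ and an initial state. By (S2) and approximation, some step input, with a finite set $U_0$ of values, steers the state into $\operatorname{int}B$. Fix a small $\varepsilon>0$. Nonstalling inputs are dense at every point. By compactness, there is therefore $c_\varepsilon>0$ such that each $(x,u)\in M\times U_0$ admits $u'$ with $|u'-u|<\varepsilon$ and $\sigma(x,u')\ge c_\varepsilon$.

Apply these replacements by sample-and-hold on a partition containing the original switching times. If the partition is fine, the margin stays above $c_\varepsilon/2$. By Gronwall's inequality, the endpoint is still in $B$ for small $\varepsilon$.

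For (C2), choose for each $q$ a matrix $W_q$ made of at most $\ell$ columns of $W$. Since $H$ is onto, the equations
$$f(x)+H(x)(\kappa_B(x)+u_q)+W_q(x)\vartheta_q=0,\qquad q\in Q,$$
define a manifold of points $(x,(u_q),(\vartheta_q))$ of dimension at most $n+Nm-N(n-\ell)<Nm$. Its projection to the variables $(u_q)$ has measure zero. There are finitely many choices of columns, and $W(x)\theta$ always lies in the span of one such choice. Thus there are arbitrarily small constants $u_q$ for which the feedbacks $\kappa_B+u_q$ have no common stall point.

Fix a cutoff $\chi$ that vanishes on $B$ and equals $1$ beyond a compact outer collar of $B$ on which $\kappa_B$ does not stall. For small $u_1$, replacing $\kappa_B+u_1$ by $\kappa_B+\chi u_1$ creates no stall point in the collar. This gives (C2), and Theorem 1 applies. ∎

## VI. Sharpness on Projective Spaces and Attitude Control

Fix $n\ge3$ and $0\le\ell<n$. Write points of $S^n$ as $x=(\xi,\zeta)\in\mathbb R^{n-\ell}\times\mathbb R^{\ell+1}$, and consider
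$$\dot x=3\big(|\zeta|^2\xi,\,-|\xi|^2\zeta\big)+ux+(0,\Theta\zeta).\tag{8}$$
The input $u$ and the parameter $\Theta$ are skew-symmetric matrices, with operator norms $\|u\|<1$ and $\|\Theta\|\le4$. The right-hand side is tangent to $S^n$ and odd in $x$, so (8) defines a plant on $M=\mathbb{RP}^n$ satisfying (S1). The uncertainty has rank at most $\ell$, because $\Theta\zeta\perp\zeta$.

Let $e_1$ be the first basis vector, $B=\{x_1^2\ge3/4\}$, and $\kappa_B(x)=\frac12x_1(e_1x^\top-xe_1^\top)$. Under this feedback,
$$\tfrac d{dt}x_1^2=x_1^2(1-x_1^2)+6x_1^2|\zeta|^2.$$
Hence (S2) holds, and the target is the single point $[e_1]$ for every $\Theta$. Every state can be steered to $B$ by first making $x_1\ne0$ and then applying $\kappa_B$. Theorem 2 therefore applies.

**Theorem 3.** *Every controller of the form (2) that brings all maximal solutions of (8) to $B$, for all admissible $\Theta$, has at least $\lfloor n/(n-\ell)\rfloor+1$ modes. Hence Theorem 2 is sharp for every $n\ge3$ and $0\le\ell<n$.*

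*Proof.* Let $g_q(x)$ be the $\xi$-component of (8) with $u=\kappa([x],q)$. It does not depend on $\Theta$ and is an odd continuous map $S^n\to\mathbb R^{n-\ell}$. The set $Y=\{|\xi|\le|\zeta|\}$ misses $B$.

Suppose that $g_q(x)=0$ at some $x\in Y$. For $\Theta=0$, the velocity is then $(0,\omega)$, with $\omega\perp\zeta$ and $|\omega|\le5/2$. The matrix
$$\Theta=(\zeta\omega^\top-\omega\zeta^\top)/|\zeta|^2$$
has norm $|\omega|/|\zeta|<4$ and satisfies $\Theta\zeta=-\omega$. Thus mode $q$ stalls at $x$. By Lemma 2, the $g_q$ have no common zero in $Y$.

On $\partial Y$, we have $\xi^\top g_q\ge3/4-1/\sqrt2>0$ for all $q$. Choose an even continuous $\chi:S^n\to[0,1]$, equal to $1$ on $Y$, such that all $\xi^\top g_q$ are positive wherever $\chi>0$ outside $Y$. Then
$$x\mapsto\big(\chi(x)g_q(x)+(1-\chi(x))\xi\big)_{q\in Q}$$
is an odd continuous map from $S^n$ to $\mathbb R^{N(n-\ell)}$ without zeros. The Borsuk–Ulam theorem gives $N(n-\ell)>n$. ∎

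For $n=3$ and $\ell=2$, regard $x$ as a unit quaternion. Then (8) has the same admissible velocities as the attitude kinematics
$$\dot R=R\Big(\hat\omega-\tfrac32(R-R^\top)\Big)+\hat\theta R-R\hat\theta,\qquad R\in SO(3),$$
with input $|\omega|<2$ and parameter $|\theta|\le4$. Here hats denote cross-product matrices, and $\theta$ represents a constant spin of the reference frame. If $\theta$ is known, it can be absorbed into $f$, and Theorem 2 with $\ell=0$ stabilizes $R=I$ with two modes. If $\theta$ is unknown, four modes are necessary and sufficient.

## VII. Conclusion

For fully actuated, individually steerable plants on compact manifolds of dimension $n\ge3$ with a common local stabilizer, uncertainty of rank at most $\ell<n$ requires exactly $\lfloor n/(n-\ell)\rfloor+1$ modes in the worst case. The count does not depend on the size of the parameter set or on the number of routes that must be tried.

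The construction proves existence and is not a practical design. Its tubes are thin, and we give no quantitative bound on its tolerance to noise or on its number of jumps. The lower bound concerns controllers whose only state is the mode, so it does not apply to designs with continuous estimators such as that of [1]. We have not settled dimensions $n\le2$, or whether the connectedness hypothesis for $N=2$ can be removed from Theorem 1.
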